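\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\def\reals{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KH}{K_{\mathrm{HB}}}

\title{Optimal Acceleration of Heavy Ball for Polyak-\L{}ojasiewicz Functions with Lipschitz Hessian, whether or not the Non-Convexity is Averaged-Out}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Lin, Wibisono and Hu studied Heavy Ball (HB) on Polyak-\L{}ojasiewicz (PL) functions with Lipschitz gradient and Hessian. They used two further hypotheses: the non-convexity is averaged-out, and consecutive average Hessians satisfy a co-diagonalization condition. We determine the dimension-free complexity of this problem and show that acceleration needs neither hypothesis. Let $f$ be $\mu$-PL with $L$-Lipschitz gradient, $L_H$-Lipschitz Hessian and initial gap $\Delta$, and let $\kappa=L/\mu$. With a momentum parameter that is an explicit function of the length of the last step, HB reaches gap $\epsilon\le\Delta/2$ in
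\[
O\Big(\min\Big\{\kappa\log\frac\Delta\epsilon,\ \ \sqrt\kappa\,\Big(\frac{L_H^2\Delta}{\mu^3}\Big)^{1/8}+\sqrt\kappa\log\frac\Delta\epsilon\Big\}\Big)
\]
iterations, in any dimension. When $\kappa$ and $\Delta/\epsilon$ exceed a constant, a refined form of this bound is optimal up to a constant factor among randomized first-order methods in high dimension, even if the non-convexity is averaged-out with parameter $\mu$. The same hard functions give tight bounds for methods of every order $p\ge2$, under a Lipschitz $p$-th derivative and up to the onset of superlinear convergence. They also prove the randomized $\Omega(\kappa\log(\Delta/\epsilon))$ lower bound for smooth PL functions conjectured by Yue, Fang and Lin.
\end{abstract}

\section{Introduction}

Heavy Ball \cite{P64} minimizes a strongly convex quadratic at a rate governed by $\sqrt\kappa$, where gradient descent (GD) is governed by the condition number $\kappa$. The guarantee of GD extends to all smooth PL functions, convex or not \cite{KNS16}. Wang, Lin, Wibisono and Hu \cite{WLWH22} asked whether the benefit of momentum extends as well. They proposed the following property as the source of such a benefit.

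\begin{definition}[\cite{WLWH22}]
Let $w_*$ minimize a $C^2$ function $f$. The \textbf{average Hessian} at $w$ is
\[
H_f(w):=\int_0^1\nabla^2f\big(w_*+\theta(w-w_*)\big)\,d\theta .
\]
We call $f$ \textbf{$\lambda$-averaged-out} if $H_f(w)\succeq\lambda I$ for every $w$.
\end{definition}

Their main theorem concerns $\mu$-PL functions with Lipschitz gradient and Hessian. In the regime $\lambda=\Theta(\mu)$ that they single out, it asserts the rate $1-\Theta(1/\sqrt\kappa)$ after a burn-in of $\tilde\Theta(\kappa)$ iterations. An erratum added a co-diagonalization condition, verified for diagonal Hessians, and left acceleration in high dimension open.

This raises three questions. Does HB accelerate without co-diagonalization? How long must the burn-in be? Does averaged-out non-convexity make a PL function easier to minimize, for any algorithm? We answer all three. The method is the ordinary HB recursion with the momentum rule of Algorithm~\ref{alg}. It uses no function values, no averaging of iterates and no outer loop.

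\begin{algorithm}[t]
\caption{Heavy Ball with cube-root friction}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $\mu$, $L$, $L_H$ and $w_0=w_{-1}\in\reals^d$.
\STATE Set $\eta=\frac1{2L}$ and $\phi(\xi)=\min\big\{1,\max\{\sqrt{\eta\mu},\,(\eta L_H\xi)^{1/3}\}\big\}$.
\FOR{$t=0,1,2,\dots$}
\STATE $\beta_t=1-\phi(\|w_t-w_{t-1}\|)$.
\STATE $w_{t+1}=w_t-\eta\nabla f(w_t)+\beta_t(w_t-w_{t-1})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{mdframed}
\begin{theorem}[Informal version of Theorems~\ref{thm:hb} and~\ref{thm:first}]
Let $f$ be $\mu$-PL with $L$-Lipschitz gradient, $L_H$-Lipschitz Hessian and initial gap at most $\Delta$. Algorithm~\ref{alg} reaches gap $\epsilon\le\Delta/2$ within a constant times
\[
\int_\epsilon^\Delta\min\Big\{\kappa,\ \sqrt\kappa\,\max\{1,L_H^2\delta/\mu^3\}^{1/8}\Big\}\frac{d\delta}\delta
\]
iterations. For large $\kappa$ and $\Delta/\epsilon$, and in high dimension, no randomized first-order method improves on this by more than a constant factor, even if $f$ is also $\mu$-averaged-out.
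\end{theorem}
\end{mdframed}

The contributions are as follows.
\begin{itemize}
\item HB accelerates from every initial point on every PL function with Lipschitz gradient and Hessian. For fixed $L,L_H,\Delta$ and $\mu\to0$, the burn-in is $O(\kappa^{7/8})$, and this exponent is optimal.
\item We find the optimal burn-in for methods of each order $p\ge2$. For $p=2$, it is attained by cubic Newton \cite{NP06} combined with gradient steps. In terms of the optimality gap, adding the $\mu$-averaged-out property changes neither these complexities nor the first-order one.
\item For averaged-out functions, with or without the $\mu$-PL assumption, we also find the optimal burn-in of methods of order $p\ge2$ in terms of the distance to $w_*$.
\item When only the gradient has a prescribed Lipschitz constant, GD is optimal among randomized methods that see derivatives of all orders, even on averaged-out PL functions. This proves a conjecture of \cite[Section 6]{YFL23}.
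\end{itemize}

\section{Preliminaries}

\textbf{Notations:} We use the Euclidean norm for points, including points written as matrices, and the operator norm for derivatives. Positive constants $c,C$, and those implied by $O,\Omega,\Theta$, depend only on the order $p$ unless stated otherwise. We write $\log_+=\max\{0,\log\}$.

\medskip\noindent
\textbf{Definitions:} Let $f_*=\inf f$. The function $f$ is $L$-smooth if $\nabla f$ is $L$-Lipschitz, and $\mu$-PL if $\|\nabla f(w)\|^2\ge2\mu(f(w)-f_*)$ for all $w$. We take $0<\mu\le L$ and put $\kappa=L/\mu$. Since $\nabla f(w)=H_f(w)(w-w_*)$, a $\lambda$-averaged-out function satisfies
\begin{equation}\label{rsi}
\ip{\nabla f(w)}{w-w_*}\ge\lambda\|w-w_*\|^2,\qquad f(w)-f_*\ge\tfrac\lambda2\|w-w_*\|^2 .
\end{equation}

A method of order $p$ receives $f$ and its first $p$ derivatives at each query. A \emph{local} method may receive any information that depends only on the germ of $f$ at the query. Queries and output are arbitrary measurable functions of earlier answers and a random seed. The \emph{complexity} of a class is the least $T$ for which some method succeeds with probability at least $1/2$, using at most $T$ queries, on every member of the class in every dimension. Thus the dimension in a lower bound may depend on all the parameters.

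\subsection{Prior analysis of acceleration under PL}

\textbf{Prior approach 1 (comparing with a quadratic):}
The analysis in \cite{WLWH22} treats HB as a time-varying linear system. Besides the erratum, a sign error in its proof has been reported (see \cite[Section 1.3]{O26}), and we use none of its theorems. Near a minimizer, accelerated asymptotic rates under PL are known for HB \cite{KW24} and for Nesterov's method \cite{FY26}. These results do not bound the time needed to get there. Hermant \cite{H26} obtains acceleration under an additional aiming condition.

With parameters that depend only on $\mu$ and $L$, HB does not accelerate even on strongly convex functions \cite{GTD25}. Orvieto \cite{O26} showed that, under strong convexity and with tuning that also uses $L_H$ and $\Delta$, it halves the gap in $O(\kappa^{3/4})$ steps.

\medskip\noindent
\textbf{Prior approach 2 (finding stationary points):}
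With a Lipschitz Hessian, momentum finds a gradient of norm $\varepsilon$ in about $\varepsilon^{-7/4}$ steps \cite{CDHS17}. This holds for HB with restarts and averaged outputs \cite{LL23,MT25}, for the HB differential equation \cite{OMT24}, and for other restart-free schemes \cite{US26,HADHRW26}. Using such a rate in stages is what produces the exponent $1/8$ under PL. The new point in our upper bound is that the last iterate of the plain HB recursion attains it, together with the $\sqrt\kappa$ linear rate, under one rule that knows neither $\Delta$ nor $\epsilon$.

\medskip\noindent
\textbf{Prior lower bounds:}
Yue, Fang and Lin \cite{YFL23} proved that deterministic first-order methods need $\Omega(\kappa\log(\Delta/\epsilon))$ queries under PL. Their function has a discontinuous Hessian, so it does not constrain the problem of \cite{WLWH22}. The exact-gradient bounds in \cite{MKT26} are also deterministic. For stationary points, lower bounds originate in \cite{CDHS20}, and the rate $\varepsilon^{-7/4}$ was recently shown to be tight for deterministic \cite{Z26} and randomized \cite{ZWZ26} methods. Those theorems impose neither PL nor a condition on the average Hessian.

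\begin{table}[t]
\centering\footnotesize
\begin{tabular}{|l|l|l|l|}
\hline
Class of problems & Method & Queries & Ref.\\ \hline\hline
Smooth PL & deterministic first-order & $\Theta(\kappa\log\frac\Delta\epsilon)$ & \cite{KNS16,YFL23}\\ \hline
Smooth PL$^\dagger$ & randomized local & $\Theta(\kappa\log\frac\Delta\epsilon)$ & Corollary~\ref{cor}\\ \hline
Strongly convex, Lipschitz Hessian & HB & $O(\kappa^{3/4}\log\frac\Delta\epsilon)$ & \cite{O26}\\ \hline
PL, Lipschitz Hessian$^\dagger$ & randomized first-order & $\Theta(\kappa^{7/8}+\sqrt\kappa\log\frac\Delta\epsilon)$ & Theorems~\ref{thm:hb}, \ref{thm:first}\\ \hline
PL, Lipschitz Hessian$^\dagger$ & randomized second-order & $\Theta(\kappa^{3/4})$ for $\epsilon=\mu^3/L_H^2$ & \cite{NP06}, Theorem~\ref{thm:high}\\ \hline
\end{tabular}
\caption{\footnotesize Bounds for $L$-smooth functions as $\mu\to0$, with $L,L_H,\Delta$ fixed and $\epsilon\le\Delta/C$. $\dagger$ The lower bound holds on the $\mu$-averaged-out subclass.}
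\end{table}

\section{Analysis}

\subsection{Why not follow the average Hessian?}

An analysis through the matrices $H_f(w_t)$ pays for every rotation of their eigenvectors. Under PL alone these matrices need not even be positive definite. We therefore average over time, along the trajectory of HB.

The following heuristic explains the rule in Algorithm~\ref{alg}. Suppose the steps have length about $\xi$ and the friction $1-\beta_t$ is about $\gamma$. Over $1/\gamma$ steps, the recursion forces the mean of the gradients to be $O(\gamma\xi/\eta)$. The iterates spread over a distance $O(\xi/\gamma)$, so the gradient at their mean differs from the mean of their gradients by $O(L_H\xi^2/\gamma^2)$. The two quantities balance when $\gamma^3=\eta L_H\xi$.

\subsection{New analysis}

\textbf{Assumption $\clubsuit_p$} ($p\ge2$): \textit{$f$ is $\mu$-PL and $L$-smooth, and its $p$-th derivative is $L_p$-Lipschitz.}

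\medskip\noindent
We write $L_H=L_2$. Assumption $\clubsuit_2$ is the assumption $\clubsuit$ of \cite{WLWH22}, and it is in force in this subsection. Put $v_t=w_t-w_{t-1}$, $\xi_t=\|v_t\|$, $\phi_t=\phi(\xi_t)$ and $f_t=f(w_t)-f_*$. Define the energy
\[
E_t:=f_t+\frac{\beta_t\ip{v_t}{v_{t+1}}+G(\xi_t)}{2\eta},\qquad G(\xi):=\int_0^\xi s\,\phi(s)\,ds .
\]

\begin{lemma}\label{lem:energy}
We have $E_0=f_0$, and $E_t\le E_{t-1}-\phi_t\xi_t^2/(8\eta)$ for $t\ge1$. Moreover, for $t\ge0$,
\[
\frac{f_t+f_{t+1}}2+\frac{3\xi_{t+1}^2}{8\eta}\le E_t\le f_t+\frac{\xi_t^2+\xi_{t+1}^2}{2\eta}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:energy}. As in \cite{MT25,O26}, the discretization error is that of the trapezoidal rule. The convex term $G$ is what allows the friction to change abruptly with the speed.

The next lemma says that if little energy is lost during a window, then the energy is close to the gap at a point with small gradient. Evaluating the gradient at a mean of iterates is an idea from \cite{LL23,MT25,OMT24}. Here the mean appears only in the proof.

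\begin{lemma}\label{lem:window}
Let $\xi>0$, $\gamma=\phi(\xi)$, $\tau=\lceil1/\gamma\rceil$ and $u_t=\phi_t\xi_t^2/(\gamma\xi^2)$. Suppose that $I=\{k,\dots,k+\tau-1\}$ satisfies
\begin{equation}\label{quiet}
u_k+u_{k+\tau}+\frac1\tau\sum_{t\in I}u_t\le1 .
\end{equation}
Then $\bar w=\frac1\tau\sum_{t\in I}w_t$ satisfies $\eta\|\nabla f(\bar w)\|\le12\gamma\xi$ and $E_{k+\tau}\le f(\bar w)-f_*+15\xi^2/\eta$.
\end{lemma}

The proof is in Appendix~\ref{app:window}.

\subsection{Main theorems}

Under $\clubsuit_p$, define
\[
r_*:=(\mu/L_p)^{1/(p-1)},\qquad\Delta_*:=\mu r_*^2,\qquad K_p(\delta):=\min\Big\{\kappa,\ \max\{1,\delta/\Delta_*\}^{\frac{p-1}{2p}}\Big\}.
\]
For $p=2$ we have $\Delta_*=\mu^3/L_H^2$, and we put
\[
\KH(\delta):=\sqrt{\kappa K_2(\delta)}=\min\big\{\kappa,\ \sqrt\kappa\,\max\{1,\delta/\Delta_*\}^{1/8}\big\}.
\]

\begin{theorem}\label{thm:hb}
Suppose $\clubsuit_2$ holds and run Algorithm~\ref{alg}. If $E_{t_0}\le\delta$ with $\delta>0$, then $E_t\le\delta/2$ for all $t\ge t_0+10^4\KH(\delta)$. The iterates converge to a minimizer. If $f(w_0)-f_*\le\Delta$ and $\epsilon\le\Delta/2$, then
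\[
f(w_T)-f_*\le\epsilon\qquad\text{for all }\ T\ge C\int_\epsilon^\Delta\KH(\delta)\,\frac{d\delta}\delta .
\]
\end{theorem}

\begin{theorem}\label{thm:first}
Let $\kappa\ge C$ and $0<\epsilon\le\Delta/C$. Consider the $\mu$-averaged-out functions that satisfy $\clubsuit_2$ and $f(w_0)-f_*\le\Delta$. The complexity of reaching gap $\epsilon$ on this class with a randomized first-order method is at least $c\int_\epsilon^\Delta\KH(\delta)\,d\delta/\delta$.
\end{theorem}

The proofs are in Appendices~\ref{app:hb} and~\ref{app:lower}. Together they identify three regimes. While the gap $\delta$ exceeds $\kappa^4\Delta_*$, halving it costs order $\kappa$ queries, as for GD. Below that level the cost is $\sqrt\kappa(\delta/\Delta_*)^{1/8}$. From $\Delta_*$ downward it is $\sqrt\kappa$, as for quadratics. So a burn-in of order $\kappa$ is unavoidable for distant starting points, and it is polynomially too long for closer ones.

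Since the averaged-out property is a condition on second derivatives, one might expect Newton-type methods to profit from it. In terms of the gap, they do not.

\begin{theorem}\label{thm:high}
Let $p\ge2$ and $\kappa\ge C$. In both statements below, the upper bound is attained by a deterministic method of order $p$, and the lower bound holds for all randomized local methods.

(I) Let $\Delta_*\le\epsilon\le\Delta/C$. For functions that satisfy $\clubsuit_p$ and $f(w_0)-f_*\le\Delta$, the complexity of reaching gap $\epsilon$ is
\[
\Theta\Big(\int_\epsilon^\Delta K_p(\delta)\,\frac{d\delta}\delta\Big).
\]
It has the same order on the $\mu$-averaged-out subclass.

(II) Let $r_*\le\epsilon\le R/C$. For $L$-smooth, $\mu$-averaged-out functions with $L_p$-Lipschitz $p$-th derivative and $\|w_0-w_*\|\le R$, the complexity of reaching $\|w-w_*\|\le\epsilon$ is
\[
\Theta\Big(\int_\epsilon^R\min\Big\{\kappa,\ (r/r_*)^{\frac{2(p-1)}{p+1}}\Big\}\frac{dr}r\Big).
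\]
It has the same order on the $\mu$-PL subclass.
\end{theorem}

The lower bounds are the new part, and they are proved in Appendix~\ref{app:lower}. The upper bounds (Appendix~\ref{app:upper}) adapt known arguments. They count queries and ignore the cost of minimizing polynomial models. Below $\Delta_*$, cubic Newton converges superlinearly under PL \cite{NP06}. We prove no lower bound for that last phase.

For $p=2$ and large $\kappa$, part (II) gives a burn-in of order $(L_HR/\mu)^{2/3}$. The exponent for strongly convex functions is $2/7$ \cite{ASS19}, while $2/3$ is the exponent familiar from monotone variational inequalities \cite{LJ25}.

\begin{corollary}\label{cor}
Let $\kappa\ge C$ and $\epsilon\le\Delta/C$. Every randomized local method needs $\Omega(\kappa\log(\Delta/\epsilon))$ queries to reach gap $\epsilon$ on the $L$-smooth, $\mu$-PL, $\mu$-averaged-out functions with initial gap at most $\Delta$.
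\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:high}(I) with $p=2$ and $L_2$ so large that $\kappa^4\Delta_*\le\epsilon$.
\end{proof}

\section{Hard examples of averaged-out non-convexity}

\subsection{The chain}

Fix integers $N,m,J\ge1$. The variable $x=(x_1,\dots,x_n)$ consists of $n=N(J+1)$ \emph{sites} $x_i\in\reals^m$, with scales $s_i=2^{-i/N}$. Geometrically decreasing scales appear in \cite{YFL23}. Replacing a coordinate by a block, in order to slow down first-order methods at no cost in Hessian smoothness, is the idea of \cite{Z26}.

Let $u\in\reals^m$ have $u_1=u_m=1$ and $u_j=m^{-1/2}$ otherwise. Define a symmetric tridiagonal matrix $A$ by
\[
y^\top Ay=m\sum_{j<m}\big(y_{j+1}/u_{j+1}-y_j/u_j\big)^2 .
\]
Then $Au=0$, and $A=0$ when $m=1$. Fix a smooth even function $\omega:\reals\to[0,1]$ with $\omega(t)=0$ for $|t|\in[0.95,1.05]$ and $\omega(t)=1$ for $|t|\notin(0.9,1.1)$. Put
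\[
U(t)=\int_0^ts\,\omega(s)\,ds,\qquad\Psi(t)=U(1)-U(\min\{|t|,1\}),\qquad\Gamma(t,t')=U(1)^2-\Psi(t)\Psi(t').
\]
These functions are smooth and nonnegative. Denote the normalized end coordinates of site $i$ by $a_i=x_{i,1}/s_i$ and $b_i=x_{i,m}/s_i$. Let $b_0=0$ and $\rho_i=\sqrt{(b_{i-1}^2+a_i^2)/2}$. Our example is $h(x)=\frac12\sum_ix_i^\top Ax_i+V(x)$, where
\begin{equation}\label{V}
V(x)=\sum_{i=1}^ns_i^2\Big[U(a_i)+U(b_i)+U(\rho_i)+\frac1N\sum_{l=\max\{1,i-N\}}^{i-1}\Gamma(b_l,b_i)\Big].
\end{equation}
The starting point is $x^0_i=s_iu$, at which $a_i=b_i=1$ for all $i\ge1$.

The terms $U(\rho_i)$ link the sites into a chain that must be discovered one coordinate at a time. The terms $\Gamma(b_l,b_i)$ are responsible for averaging out the non-convexity. They are locally constant as long as site $i$ is undiscovered, so they reveal nothing about it. On the segment to the minimizer they are not constant, and in the average Hessian they couple each site to its $N$ predecessors.

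\begin{lemma}\label{lem:chain}
The function $h$ has minimum $h(0)=0$, is $(c/N)$-averaged-out, and is $(c/N)$-PL. For $2\le k\le p+1$, we have $\|\nabla^kV\|\le Cs_n^{2-k}$.
\end{lemma}

The proof is in Appendix~\ref{app:chain}.

\subsection{Hiding the chain from randomized methods}

We hide the quadratic part among many copies of itself and then rotate at random, in the spirit of the block Krylov reduction of \cite{CDLLN23}. Points are now matrices $Z\in\reals^{M\times D}$. We write $e$ for the first basis vector of $\reals^D$, so that $Ze$ is the first column of $Z$.

\begin{lemma}\label{lem:rot}
Let $B\in\reals^{M\times M}$ be symmetric and tridiagonal. Let $T<M$, $\vartheta\in(0,1)$ and $D\ge4M(T+1)/\vartheta^2$. For $t\le T$, let
\[
F_t(Z)=\tfrac12\ip Z{BZ}+\Phi_t\big(\|Z\|^2,(Ze)_1,\dots,(Ze)_t\big)
\]
with $\Phi_t$ smooth. Let $O$ be a uniformly random orthogonal map of $\reals^{M\times D}$. Suppose a method makes queries $w_1,\dots,w_T$ and outputs $w_{T+1}$, and that query $t$ is answered by the value and gradient of $F_t\circ O$. If $B$ is a multiple of the identity, the answer may be the whole function $F_t\circ O$. Then, with probability at least $3/4$, the points $Z_t=Ow_t$ satisfy
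\[
|(Z_te)_j|\le\vartheta\|Z_t\|\qquad\text{for all }t\le T+1\text{ and }j\ge t .
\]
\end{lemma}

\begin{proposition}\label{prop}
For each $p\ge2$ there is $C_0>1$ with the following property. Let $N,m,J\ge1$. Consider a randomized first-order method, or any randomized local method if $m=1$, that makes at most $mNJ$ queries. There is a smooth function $F$, with minimum $F(w_*)=0$, such that:
\begin{itemize}
\item $F$ is $\frac1{C_0N}$-PL and $\frac1{C_0N}$-averaged-out;
\item $F$ is $C_0m^2$-smooth, and its $p$-th derivative is $C_02^{(p-1)J}$-Lipschitz;
\item $F(0)\le C_0N$ and $\|w_*\|^2\le C_0N$;
\item with probability at least $3/4$, the output $w$ has $\min\{F(w),\|w-w_*\|^2\}\ge N4^{-J}/C_0$.
\end{itemize}
\end{proposition}

The proofs are in Appendices~\ref{app:rot} and~\ref{app:prop}.

\appendix

\section{Proof of Lemma~\ref{lem:energy}}\label{app:energy}

For a $C^2$ function $\psi$ on $[0,1]$, we have $\psi(1)-\psi(0)-\frac12(\psi'(0)+\psi'(1))=\int_0^1(\frac12-s)\psi''(s)\,ds$. Subtracting $\psi''(\frac12)$ from $\psi''$ leaves the integral unchanged. Hence
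\begin{equation}\label{trap}
\Big|f(y)-f(x)-\tfrac12\ip{\nabla f(x)+\nabla f(y)}{y-x}\Big|\le\min\Big\{\frac L4\|y-x\|^2,\ \frac{L_H}{12}\|y-x\|^3\Big\}.
\end{equation}
Write $g_t=\nabla f(w_t)$ and $R_t=f_t-f_{t-1}-\frac12\ip{g_{t-1}+g_t}{v_t}$. Since $\eta L=\frac12$,
\[
|R_t|\le\frac{\xi_t^2}{8\eta}\min\{1,\eta L_H\xi_t\}\le\frac{\phi_t\xi_t^2}{8\eta}.
\]
The recursion reads $\eta g_t=\beta_tv_t-v_{t+1}$, so
\begin{equation}\label{Ealt}
E_t=f_t+\tfrac12\ip{g_t}{v_{t+1}}+\frac{\xi_{t+1}^2+G(\xi_t)}{2\eta}.
\end{equation}
Apply \eqref{Ealt} at time $t-1$, and substitute $f_{t-1}+\frac12\ip{g_{t-1}}{v_t}=f_t-R_t-\frac12\ip{g_t}{v_t}$. Subtracting the definition of $E_t$ gives
\[
E_{t-1}-E_t=\frac{\phi_t\big(\ip{v_t}{v_{t+1}}+\xi_t^2\big)+G(\xi_{t-1})-G(\xi_t)}{2\eta}-R_t .
\]
Two consecutive steps give $v_{t+1}=(1+\beta_t)v_t-\beta_{t-1}v_{t-1}-\eta(g_t-g_{t-1})$, and therefore
\[
\ip{v_t}{v_{t+1}}\ge\tfrac12\xi_t^2-\xi_{t-1}\xi_t .
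\]
As $\phi$ is nondecreasing, $G$ is convex, so $G(\xi_{t-1})-G(\xi_t)\ge\phi_t\xi_t(\xi_{t-1}-\xi_t)$. The numerator above is thus at least $\phi_t\xi_t^2/2$, which proves the decrease.

We have $E_0=f_0$ because $v_0=0$. The lower bound on $E_t$ follows from \eqref{Ealt} and $\ip{g_t}{v_{t+1}}\ge f_{t+1}-f_t-\frac L2\xi_{t+1}^2$. The upper bound follows from the definition and $G(\xi)\le\xi^2/2$. \qed

\section{Proof of Lemma~\ref{lem:window}}\label{app:window}

Since $\phi$ is nondecreasing, each of $\xi_t/\xi$, $\xi_t^2/\xi^2$ and $\phi_t\xi_t/(\gamma\xi)$ is at most $\max\{1,u_t\}$. By \eqref{quiet}, we get $\xi_k,\xi_{k+\tau}\le\xi$. Also, the means over $I$ of $\xi_t$, $\xi_t^2$ and $\phi_t\xi_t$ are at most $2\xi$, $2\xi^2$ and $2\gamma\xi$, respectively.

Let $\varrho=\max_{t\in I}\|w_t-\bar w\|$. Then $\varrho\le2\tau\xi\le4\xi/\gamma$. If $\gamma=1$, then $\tau=1$ and $\varrho=0$. If $\gamma<1$, then $\eta L_H\xi\le\gamma^3$. In both cases,
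\begin{equation}\label{rem}
\eta L_H\varrho^2\le16\gamma\xi,\qquad\eta L_H\varrho^3\le64\xi^2 .
\end{equation}

Sum the identity $\eta g_t=v_t-v_{t+1}-\phi_tv_t$ over $I$. The mean $\bar g$ of the $g_t$ satisfies $\eta\|\bar g\|\le2\xi/\tau+2\gamma\xi\le4\gamma\xi$. When each $g_t$ is expanded about $\bar w$, the linear terms cancel in the mean, so $\|\bar g-\nabla f(\bar w)\|\le L_H\varrho^2/2$. With \eqref{rem}, this gives the first claim.

Summation by parts gives
\begin{align*}
\eta\sum_{t\in I}\ip{g_t}{w_t-\bar w}
&=\ip{v_k}{w_k-\bar w}-\ip{v_{k+\tau}}{w_{k+\tau-1}-\bar w}+\sum_{t=k+1}^{k+\tau-1}\xi_t^2-\sum_{t\in I}\phi_t\ip{v_t}{w_t-\bar w}\\
&\le2\xi\varrho+2\tau\xi^2+2\tau\gamma\xi\varrho\ \le\ 14\tau\xi^2 .
\end{align*}
Apply \eqref{trap} to the pairs $(\bar w,w_t)$ and average over $I$. The terms containing $\nabla f(\bar w)$ cancel, and we obtain
\[
\frac1\tau\sum_{t\in I}f(w_t)\le f(\bar w)+\Big(7+\frac{16}3\Big)\frac{\xi^2}\eta .
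\]
The mean of $\xi_t^2+\xi_{t+1}^2$ over $I$ is at most $5\xi^2$. By Lemma~\ref{lem:energy}, $E_{k+\tau}$ is at most the mean of $E_t$ over $I$, which is at most $f(\bar w)-f_*+(7+\frac{16}3+\frac52)\xi^2/\eta$. \qed

\section{Proof of Theorem~\ref{thm:hb}}\label{app:hb}

Choose $\xi>0$ such that $\gamma=\phi(\xi)$ satisfies $\gamma\xi=\eta\sqrt{\mu\delta}/14$. Since $E_t\ge0$, Lemma~\ref{lem:energy} gives
\[
\sum_{t>t_0}u_t\le\frac{8\eta\delta}{\gamma\xi^2}=3136\,\gamma\kappa .
\]
The left side of \eqref{quiet}, summed over all $k>t_0$, is at most three times this. So \eqref{quiet} holds for some $k\le t_0+\lceil9408\gamma\kappa\rceil$. Lemma~\ref{lem:window}, the PL inequality at $\bar w$, and $\gamma^2\ge\eta\mu$ give
\[
E_{k+\tau}\le(72+15)\frac{\gamma^2\xi^2}{\eta^2\mu}=\frac{87}{196}\,\delta<\frac\delta2 .
\]
As $1\le\tau\le2/\gamma\le4\gamma\kappa$, we have $k+\tau\le t_0+10^4\gamma\kappa$.

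It remains to bound $\gamma$. Either $\gamma=\sqrt{\eta\mu}$, or $\gamma^3\le\eta L_H\xi$. In the second case,
\[
\gamma^4\le\eta^2L_H\sqrt{\mu\delta}=(\eta\mu)^2\sqrt{\delta/\Delta_*}.
\]
Since also $\gamma\le1$, we get $\gamma\kappa\le\KH(\delta)$ in both cases. This proves the first claim, because $E_t$ is nonincreasing.

Since $\KH\le\kappa$, the energy decays geometrically. By Lemma~\ref{lem:energy}, so do $\xi_t$ and $f_t\le2E_t$, and hence $w_t$ converges to a minimizer. Finally, sum the halving times over the levels $\delta=2^{-j}\Delta>\epsilon/2$. The function $\KH$ is nondecreasing, is at least $1$, and satisfies $\KH(2\delta)\le2\KH(\delta)$. So this sum is at most a constant times the stated integral. \qed

\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

\textbf{The matrix $A$.} By Cauchy--Schwarz, $(y_j/u_j-y_l/u_l)^2\le y^\top Ay$ for all $j,l$. As $\|u\|^2\le3$, both $\|y-y_1u\|^2$ and $\|y-y_mu\|^2$ are at most $3y^\top Ay$. Together with $y^\top Ay=\ip{Ay}{y-y_1u}$ and $u_j^2\ge1/m$, this gives
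\begin{equation}\label{A}
\|y\|^2\le6\big(y^\top Ay+\min\{y_1^2,y_m^2\}\big),\qquad y^\top Ay\le3\|Ay\|^2,\qquad0\preceq A\preceq4m^2I .
\end{equation}

\textbf{Derivatives.} All terms of $h$ are nonnegative and vanish at $0$. Each term of \eqref{V} is $s_i^2$, times a weight $1$ or $1/N$, times a fixed smooth function of at most two normalized coordinates from sites $l\le i$. These fixed functions have bounded derivatives of each order $k\ge2$. The total weight of the terms that involve any one site is at most $6$. Hence
\[
|\nabla^kV(x)[v,\dots,v]|\le Cs_n^{2-k}\sum_i\|v_i\|^k\le Cs_n^{2-k}\|v\|^k .
\]

\textbf{Idle and active sites.} Fix $x$. Call site $i$ \emph{idle} if $|a_i|$, $|b_i|$ and $\rho_i$ all lie in $(0.9,1.1)$, and \emph{active} otherwise. For an idle site, $b_{i-1}^2=2\rho_i^2-a_i^2\in(0.41,1.61)$. Thus
\begin{equation}\label{pred}
\text{site $1$ is active, and if site $i$ is idle, then }\tfrac12\le|b_{i-1}|\le2 .
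\end{equation}

\textbf{Average Hessians of the terms.} Averaging the Hessian along the segment from $0$ commutes with sums and with linear changes of variables. So we may treat the terms one at a time.

For the function $y\mapsto U(\|y\|)$, the average Hessian has radial eigenvalue $\omega(\|y\|)$. Any other eigenvalue equals $\int_0^1\omega(\theta\|y\|)\,d\theta\ge9/11$. So the average Hessian is at least $\frac12\omega(\|y\|)I$.

Next, let $H$ be the average Hessian of $\Gamma$ at $(t,t')$, where $tt'\ne0$. Since $t\Psi'(t)\le0$, we have
\[
H(t,t')^\top=\nabla\Gamma(t,t')=\Lambda(t,t')^\top
\]
for a nonnegative diagonal matrix $\Lambda$. The symmetric $2\times2$ matrix $H-\Lambda$ annihilates $(t,t')^\top$, so it is determined by its off-diagonal entry. Its quadratic form at $(y,y')$ equals
\begin{equation}\label{lap}
\Big(\int_0^1t\Psi'(\theta t)\;t'\Psi'(\theta t')\,d\theta\Big)\Big(\frac yt-\frac{y'}{t'}\Big)^2 .
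\end{equation}
The integrand is nonnegative. Hence $H\succeq0$, and by continuity this also holds when $tt'=0$. If $|t|,|t'|\in[\frac12,2]$, the integrand equals $\theta^2t^2t'^2$ for $\theta\le0.45$, so the integral is at least $c$.

\textbf{The averaged-out property.} Fix a direction $v=(v_1,\dots,v_n)$ and let $Q=v^\top H_h(x)v$. Every term of $h$ contributes a nonnegative amount to $Q$. At an active site $i$, the three $U$ terms contribute at least $\frac14\min\{v_{i,1}^2,v_{i,m}^2\}$. By \eqref{A},
\begin{equation}\label{act}
\sum_{i\text{ active}}\|v_i\|^2\le24Q .
\end{equation}
Write $\alpha_i=v_{i,m}/x_{i,m}$ when $b_i\ne0$, and put $S=\sum_{i\text{ idle}}s_i^2\alpha_i^2$. For idle $i$, let $\pi(i)$ be the larger of $i-N$ and the last active index before $i$. Site $\pi(i)+1$ is idle, so $|b_{\pi(i)}|\in[\frac12,2]$ by \eqref{pred}. Applying \eqref{lap} to the distinct pairs $(\pi(i),i)$ gives
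\[
S\le2\sum_{i\text{ idle}}s_i^2(\alpha_i-\alpha_{\pi(i)})^2+2\sum_{i\text{ idle}}s_i^2\alpha_{\pi(i)}^2\le CNQ+2\sum_{i\text{ idle}}s_i^2\alpha_{\pi(i)}^2 .
\]
We split the last term into two parts.
\begin{itemize}
\item If $\pi(i)$ is idle, then $\pi(i)=i-N$ and $s_i^2=s_{\pi(i)}^2/4$. These indices contribute at most $S/2$.
\item If $\pi(i)$ is active, then $s_i^2\alpha_{\pi(i)}^2\le4\|v_{\pi(i)}\|^2$. Each active site occurs as $\pi(i)$ at most $N$ times, so by \eqref{act} these indices contribute at most $CNQ$.
\end{itemize}
Therefore $S\le CNQ$. At idle sites $v_{i,m}^2\le2s_i^2\alpha_i^2$, so \eqref{A} and \eqref{act} give $\|v\|^2\le CNQ$.

\textbf{The PL inequality.} Put $e_i=x_i^\top Ax_i+\|x_i\|^2$. Since $\|\nabla^2V\|\le C$, we have $h(x)\le C\sum_ie_i$. The block of $\nabla h(x)$ at site $i$ has the form $g_i=(A+\Lambda_i)x_i$. Here $\Lambda_i$ is diagonal, is supported on the end coordinates, and has entries in $[0,C]$.

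If $i$ is active, one of these entries is at least $\frac12$. By \eqref{A}, $e_i\le C\ip{g_i}{x_i}\le C\|g_i\|\sqrt{e_i}$, so $e_i\le C\|g_i\|^2$. If $i$ is idle, then $\|\Lambda_ix_i\|\le Cs_i$, and \eqref{A} gives $e_i\le C(\|g_i\|^2+s_i^2)$.

If there are idle sites, let $l+1$ be the first. By \eqref{pred}, site $l$ is active and $\|x_l\|\ge s_l/2$. Hence
\[
\sum_{i\text{ idle}}s_i^2\le Ns_l^2\le CN\|g_l\|^2 .
\]
Summing over the sites gives $h(x)\le CN\|\nabla h(x)\|^2$. \qed

\section{Proof of Lemma~\ref{lem:rot}}\label{app:rot}

Fix the seed of the method. Let $Y_j$ be the matrix with $\ip{Y_j}Z=(Ze)_j$. Define $S_0=\{0\}$ and $S_t=S_{t-1}+\operatorname{span}\{Z_t,BZ_t,Y_t\}$.

In round $t$, expose $Z_t=Ow_t$, then $O^\top(BZ_t)$, then $O^\top Y_t$. After round $t$, the exposed data determine $O^\top$ on $S_t$. They determine the answer to query $t$, because $\nabla F_t(Z_t)\in S_t$. If $B$ is a multiple of the identity, they determine all of $F_t\circ O$.

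Each exposed item is the image under $O$ or $O^\top$ of a vector determined by earlier items. By invariance of the uniform measure and induction, $O$ is conditionally uniform among the orthogonal maps consistent with the exposed data. Hence, given the first $t-1$ rounds, the component of $Z_t$ orthogonal to $S_{t-1}$ has a uniformly random direction $\Xi_t$ in $S_{t-1}^\perp$. If this component is zero, draw $\Xi_t$ independently.

Multiply $\Xi_t$ by an independent chi variable with $\dim S_{t-1}^\perp$ degrees of freedom, and add an independent standard Gaussian on $S_{t-1}$. The result $\mathcal G_t$ is a standard Gaussian matrix, conditionally on the past. So $\mathcal G_1,\dots,\mathcal G_{T+1}$ are independent, and $Z_t\in S_{t-1}+\reals\,\mathcal G_t$.

Let $\mathcal V\subseteq\reals^D$ be the span of all rows of these Gaussian matrices. We claim that every matrix in $S_{t-1}$ has its rows $j\ge t$ in $\mathcal V$. This is trivial for $t=1$. If it holds for $t$, then $Z_t$ also has its rows $j\ge t$ in $\mathcal V$. Since $B$ is tridiagonal, $BZ_t$ has its rows $j\ge t+1$ in $\mathcal V$, and so does $Y_t$. This proves the claim for $t+1$.

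Consequently $|(Z_te)_j|\le\|P_{\mathcal V}e\|\,\|Z_t\|$ for $j\ge t$, where $P_{\mathcal V}$ is the orthogonal projection. The law of $\mathcal V$ is rotation invariant, so $\mathbb E\|P_{\mathcal V}e\|^2\le M(T+1)/D\le\vartheta^2/4$. Markov's inequality finishes the proof. \qed

\section{Proof of Proposition~\ref{prop}}\label{app:prop}

\textbf{Step 1: making the quadratic part definite.}
Fix a smooth $\zeta\ge0$ supported in $[0.9,1.1]$, with $\zeta(t)=(t-1)^2$ on $[0.95,1.05]$. Let $\nu=c_1/N\le1$ and $\Pi(x)=\frac\nu2\sum_is_i^2\zeta(b_i)$.

Let $\lambda_0=c/N$ be the averaged-out constant in Lemma~\ref{lem:chain}. Choose $c_1$ so small that $\|\nabla^2\Pi\|\le\lambda_0/2$. As $\Pi$ vanishes near $0$, the function $h+\Pi$ is $(\lambda_0/2)$-averaged-out. By \eqref{rsi}, $\|\nabla\Pi\|\le\frac12\|\nabla h\|$ and $\Pi\le\frac12h$. So $h+\Pi$ is also $(c/N)$-PL.

Number the $M=nm$ coordinates consecutively, site by site. Let $B$ be the tridiagonal matrix with $z^\top Bz=\sum_i(z_i^\top Az_i+\nu z_{i,m}^2)$. By \eqref{A}, $\frac\nu6I\preceq B\preceq5m^2I$. When $m=1$, we have $B=\nu I$. Since $Au=0$,
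\[
(h+\Pi)(x^0+z)=\tfrac12z^\top Bz+W(z),\qquad W(z):=(V+\Pi)(x^0+z)-\frac\nu2\sum_iz_{i,m}^2 .
\]
Let $P_t$ set all coordinates after the $t$-th to zero. We claim that
\begin{equation}\label{zc}
W(z)=W(P_tz)\quad\text{if all coordinates of $z$ with index at least $t$ have modulus below }s_n/20 .
\end{equation}
Indeed, the normalized variables with index at least $t$ then lie in $(0.95,1.05)$. On this interval $U$ is constant, $\Psi$ vanishes, and the term of $\Pi$ cancels $\frac\nu2z_{i,m}^2$. The link $U(\rho_1)$ involves only the first coordinate. Any other link $U(\rho_i)$ involves two consecutive coordinates. If one of them has index above $t$, then both have index at least $t$, so $\rho_i\in(0.95,1.05)$. This proves \eqref{zc}.

\textbf{Step 2: removing the chain at large distances.}
On $\reals^{M\times D}$, let $\hat F(Z)=\frac12\ip Z{BZ}+W(Ze)$. This is a translate of $h+\Pi$ in the first column, plus a positive definite quadratic in the other columns. So $\hat F$ is $(c/N)$-PL and $(c/N)$-averaged-out, with minimum $0$ at $Z_*=-x^0e^\top$. Also $\|Z_*\|^2\le3N$ and $\hat F(0)\le CN$.

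Fix a smooth nonincreasing $\chi_0$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Put
\[
\chi(Z)=\chi_0\Big(\frac{c_2}N\log\frac{\|Z\|}{R_1}\Big),\qquad F(Z)=\tfrac12\ip Z{BZ}+\chi(Z)W(Ze).
\]
Here $c_2$ is a small constant, and $R_1\ge1+2\|Z_*\|$ is large in terms of $N,m,J$ but independent of $D$. Thus $F=\hat F$ for $\|Z\|\le R_1$, and $\chi=0$ for $\|Z\|\ge R_2:=R_1\exp(N/c_2)$.

For $\|Z\|\ge R_1$ and $1\le k\le p+1$, we have
\[
\|\nabla^k\chi\|\le\frac{Cc_2}{N\|Z\|^k},\qquad|W(Ze)|\le C\|Z\|^2,\qquad\|\nabla W(Ze)\|\le C\|Z\| .
\]
Moreover, $\|\nabla^kW\|\le Cs_n^{2-k}$ everywhere for $2\le k\le p+1$. The product rule gives the two smoothness claims of the proposition. It also gives
\[
\big\|\nabla^2F-\chi\nabla^2\hat F-(1-\chi)B\big\|\le Cc_2/N .
\]

Along a segment $Z_\theta=Z_*+\theta(Z-Z_*)$, the function $\chi(Z_\theta)$ is nonincreasing, because $\|Z_\theta\|$ is convex in $\theta$ and starts below $R_1$. So it is a mixture of indicators of intervals $[0,\theta']$. Each integral $\int_0^{\theta'}\nabla^2\hat F(Z_\theta)\,d\theta=\theta'H_{\hat F}(Z_{\theta'})$ is at least $(c\theta'/N)I$. Since also $B\succeq(c/N)I$, the average of $\nabla^2F$ on the segment is at least $(c/N)I$ when $c_2$ is small. As $\nabla F(Z_*)=0$, it follows that $Z_*$ minimizes $F$ and that $F$ is $(c/N)$-averaged-out.

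It remains to check PL for $\|Z\|>R_1$. In $W$, replace $U(t)$ by $t^2/2$ and drop the terms $\Gamma$ and $\Pi$. This changes $W$ and $\nabla W$ by bounded amounts. It leaves a quadratic whose Hessian $B'$ is positive semidefinite, because $\nu\le1$. Put $B_\chi Z=BZ+\chi B'Zee^\top$. For each fixed value of $\chi$, this is a symmetric operator that is at least $\frac\nu6I$. For some $C'$ that depends only on $N,m,J$,
\[
\|\nabla F(Z)-B_\chi Z\|\le C'+\frac{Cc_2}N\|Z\|,\qquad F(Z)\le\tfrac12\ip Z{B_\chi Z}+C'\|Z\| .
\]
For small $c_2$ and large $R_1$, we conclude that
\[
F(Z)\le\ip Z{B_\chi Z}\le\frac6\nu\|B_\chi Z\|^2\le\frac{24}\nu\|\nabla F(Z)\|^2 .
\]

\textbf{Step 3: running the method.}
Apply Lemma~\ref{lem:rot} with $T=mNJ$, $\vartheta=s_n/(40R_2)$ and
\[
F_t(Z)=\tfrac12\ip Z{BZ}+\chi(Z)W(P_tZe).
\]
On the event of that lemma, $F=F_t$ near $Z_t$. This follows from \eqref{zc} if $\|Z_t\|\le R_2$, and from $\chi=0$ otherwise. By induction on $t$, the run in the lemma coincides with the run on $F\circ O$.

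Consider the output $Z=Z_{T+1}$ on this event. If $\|Z\|\le R_1$, the last $N$ sites of $x^0+Ze$ have $b_i\in(0.95,1.05)$. Then both $F(Z)$ and $\|Z-Z_*\|^2$ are at least $cNs_n^2\ge cN4^{-J}$. If $\|Z\|>R_1$, the same bounds follow from \eqref{rsi} when $R_1$ is large.

By Fubini's theorem, for some fixed $O$ these bounds hold with probability at least $3/4$ over the seed. The function $F\circ O$ has all the stated properties. \qed

\section{Proof of Theorem~\ref{thm:first} and the lower bounds in Theorem~\ref{thm:high}}\label{app:lower}

We may take $w_0=0$. For $\sigma>0$ and $F$ from Proposition~\ref{prop}, let
\[
f(w)=C_0N\mu\,(2^J\sigma)^2\,F\big(w/(2^J\sigma)\big).
\]
This function is $\mu$-PL and $\mu$-averaged-out. It is $L$-smooth with $L_p$-Lipschitz $p$-th derivative provided that
\begin{equation}\label{cond}
C_0^2Nm^2\le\kappa,\qquad C_0^2N\le(\sigma/r_*)^{p-1}.
\end{equation}
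Its initial gap is at most $C_0^24^J\mu N^2\sigma^2$, and $\|w_*\|^2\le C_04^JN\sigma^2$. After $mNJ$ queries, with probability at least $3/4$, the gap is at least $\mu N^2\sigma^2$ and the squared distance to $w_*$ is at least $N\sigma^2/C_0$. Put $C_1=8C_0^2$.

\textbf{The gap at one level.} Let $\delta\in[\epsilon,\Delta/C_1]$ satisfy $K_p(\delta)\ge C_0^2$. Choose
\[
N=\Big\lfloor\frac{K_p(\delta)}{C_0^2}\Big\rfloor,\qquad\sigma=\frac{\sqrt{2\delta/\mu}}N,\qquad J=\Big\lfloor\log_4\frac\Delta{2C_0^2\delta}\Big\rfloor\ge1 .
\]
Take $m=1$ for local methods, and $m=\lfloor\sqrt{\kappa/(C_0^2N)}\rfloor$ for first-order methods. Then \eqref{cond} holds, since $(\sigma/r_*)^{p-1}\ge K_p(\delta)^pN^{1-p}\ge C_0^2N$. The initial gap is at most $\Delta$, and the final gap is at least $2\delta>\epsilon$. So the complexity is at least
\begin{equation}\label{level}
c\,K(\delta)\log(\Delta/\delta),
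\end{equation}
where $K=K_p$ for local methods, and $K=\KH$ for first-order methods with $p=2$.

\textbf{From one level to the integral.} Let $\delta_1=\max\{\epsilon,\kappa^{2p/(p-1)}\Delta_*\}$. The function $K$ is first constant, then a positive power, and finally equal to $\kappa$. Therefore
\[
\int_\epsilon^\Delta K(\delta)\frac{d\delta}\delta\le K(\Delta_*)\log_+\frac{\min\{\Delta,\Delta_*\}}\epsilon+CK(\Delta/C_1)+\kappa\log_+\frac\Delta{C_1\delta_1}.
\]
It suffices to bound the complexity below by a constant times each term. The third term is covered by \eqref{level} at $\delta=\delta_1$. The second is covered by \eqref{level} at $\delta=\Delta/C_1$, provided that $K_p(\Delta/C_1)\ge C_0^2$.

In Theorem~\ref{thm:high}(I), this proviso holds when the constant $C$ in the statement is large, and the first term vanishes. This proves that lower bound. In Theorem~\ref{thm:first}, the second term is $O(\sqrt\kappa)$ if the proviso fails. So it remains to prove the first-order bound $\Omega(\sqrt\kappa\log(\Delta/\epsilon))$.

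\textbf{The quadratic case.} We use a variant of Nesterov's example \cite{N04}. Let $m=\lfloor\sqrt{\kappa/30}\rfloor$, $J=\lfloor\log_4(\Delta/(100\epsilon))\rfloor$, $M=m(J+1)$ and $q=2^{-1/m}$. Define a tridiagonal matrix $B$ by
\[
y^\top By=my_1^2+m^2\sum_{j<M}(y_{j+1}-qy_j)^2 .
\]
Recover $y$ from $y_1$ and the differences $y_{j+1}-qy_j$. Young's convolution inequality and $1-q\ge1/(2m)$ then give $\|y\|^2\le6y^\top By$. Thus $\frac16I\preceq B\preceq5m^2I$.

The vector $z^*=(q^j)_{j\le M}$ satisfies $Bz^*=(mq,0,\dots,0)^\top$. With $Z_*=z^*e^\top$, the function
\[
F(Z)=\tfrac12\ip{Z-Z_*}{B(Z-Z_*)}=\tfrac12\ip Z{BZ}-mq(Ze)_1+\tfrac12mq^2
\]
has the form required in Lemma~\ref{lem:rot} for every $t$. Apply that lemma with $T=mJ$ and $\vartheta=2^{-J-3}/\|z^*\|$. On its event, the output $Z$ either has $\|Z\|\ge2\|z^*\|$, or has $|(Ze)_j|\le2^{-J-2}\le z_j^*/2$ for the last $m$ indices $j$. In both cases $\|Z-Z_*\|^2\ge m4^{-J-2}$, and hence $F(Z)\ge4^{-J}F(0)/96$.

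Fix $O$ as before, and take $f(w)=6\mu\sigma^2F(Ow/\sigma)$ with $\sigma$ chosen so that $f(0)=\Delta$. This quadratic has its spectrum in $[\mu,L]$, so it belongs to the class. The output has gap above $\epsilon$ with probability at least $3/4$. This proves Theorem~\ref{thm:first}.

\textbf{The distance.} Let $K(r)=\min\{\kappa,(r/r_*)^{2(p-1)/(p+1)}\}$. For $r\in[\epsilon,R/C_1]$ with $K(r)\ge C_0^2$, choose
\[
m=1,\qquad N=\Big\lfloor\frac{K(r)}{C_0^2}\Big\rfloor,\qquad\sigma=2r\sqrt{C_0/N},\qquad J=\Big\lfloor\log_2\frac R{2C_0r}\Big\rfloor .
\]
Then \eqref{cond} holds, since $(\sigma/r_*)^{p-1}\ge K(r)^{(p+1)/2}N^{-(p-1)/2}\ge C_0^2N$. The initial distance is at most $R$, and the final distance is at least $2r$. So the complexity is at least $cK(r)\log(R/r)$.

With $r_1=\max\{\epsilon,\kappa^{(p+1)/(2(p-1))}r_*\}$, the integral in Theorem~\ref{thm:high}(II) is at most $CK(R/C_1)+\kappa\log_+(R/(C_1r_1))$. The choices $r=R/C_1$ and $r=r_1$ cover these two terms. \qed

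\section{Proof of the upper bounds in Theorem~\ref{thm:high}}\label{app:upper}

In each part we bound the cost of halving a known bound on the error. At each level we use the cheaper of two methods, and we sum over dyadic levels as in Appendix~\ref{app:hb}. Let $P$ be the Taylor polynomial of order $p$ of $f$ at the current point $x$.

\textbf{Part (I).} Let the gap be at most $\delta$. GD halves this bound in $O(\kappa)$ steps \cite{KNS16}. Alternatively, following \cite{NP06,BGMST17}, move to a minimizer $y$ of $P(y)+\frac{2L_p}{(p+1)!}\|y-x\|^{p+1}$. Taylor's theorem gives
\[
f(x)-f(y)\ge\frac{L_p\|y-x\|^{p+1}}{(p+1)!},\qquad\|\nabla f(y)\|\le\frac{3L_p\|y-x\|^p}{p!}.
\]
If the gap at $y$ exceeds $\delta/2$, then PL gives
\[
f(x)-f(y)\ge c\,(\mu\delta)^{\frac{p+1}{2p}}L_p^{-1/p}=c\,\delta\,(\Delta_*/\delta)^{\frac{p-1}{2p}} .
\]
So the cheaper of the two methods needs $O(K_p(\delta))$ queries.

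\textbf{Part (II).} Let $\|x-w_*\|\le r$. A gradient step of size $1/L$ multiplies $x-w_*$ by $I-H_f(x)/L$, so $O(\kappa)$ such steps halve the distance.

The second method is a projection scheme in the manner of \cite{SS99}. Put
\[
\sigma=\min\Big\{\frac r8,\ \Big(\frac{\mu r^2}{128L_p}\Big)^{1/(p+1)}\Big\}.
\]
Let $y$ minimize $P$ on the ball of radius $\sigma$ about $x$, and let $g=\nabla f(y)$. If $g=0$, then $y=w_*$ and we stop. Otherwise set $x^+=x-\sigma g/\|g\|$.

Optimality of $y$ gives $\ip{\nabla P(y)}{x-y}=\sigma\|\nabla P(y)\|$, and Taylor's theorem gives $\|g-\nabla P(y)\|\le L_p\sigma^p$. If $\|x-w_*\|\ge r/4$, then $\|y-w_*\|\ge r/8$, and \eqref{rsi} yields
\[
\ip g{x-w_*}\ge\sigma\|g\|-2L_p\sigma^{p+1}+\mu r^2/64\ge\sigma\|g\| .
\]
Hence $\|x^+-w_*\|^2\le\|x-w_*\|^2-\sigma^2$. If $\|x-w_*\|<r/4$, then $\|x^+-w_*\|\le3r/8$. So the distance is at most $r/2$ after $\lceil r^2/\sigma^2\rceil$ steps, each of which uses two queries. For $r\ge r_*$, this is $O\big((r/r_*)^{2(p-1)/(p+1)}\big)$. \qed

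\end{document}
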